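# The Information Rate of a Long, Strongly Dispersive Split-Step Fourier Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of the split-step Fourier channel with i.i.d. Gaussian inputs is determined, for every launch power and noise power, in a limit that models a long link without dispersion compensation. In this limit, the dispersion memory of a segment and the ratio of the block length to that memory first tend to infinity. The number of segments then tends to infinity, with the total noise power and the nonlinear interference coefficient held fixed. The dispersion is deterministic and the receiver is unrestricted. The limiting rate is the value of a scalar optimal control problem, and no other i.i.d. circularly symmetric input exceeds it. It is largest at a finite launch power and tends to zero at high power. For weak noise, we obtain the rate and the optimal power in closed form. The proof rests on the observation that chromatic dispersion makes the channel spatially coupled. The capacity over inputs with memory is not determined.

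## I. Introduction

The rates computed for fiber-optical links with Gaussian or ring constellations rise with the launch power, reach a peak, and fall [1]–[3]. These rates are lower bounds, obtained with mismatched receivers. They do not tell whether information is lost in the fiber or only by the decoder [4]. The upper bound $\log(1+\mathrm{SNR})$ of [5] cannot decide the matter, because it does not depend on the nonlinearity.

The split-step Fourier (SSF) channel is a setting in which the question is precise. Keykhosravi, Agrell, and Durisi [6] noted that this channel maps an i.i.d. Gaussian input to an i.i.d. Gaussian output, so that only a conditional entropy remains to be found. They bounded that entropy and showed that, for $K$ segments and fixed total dispersion, $\frac12\log K-O(1)$ is achievable at high power. Later work treated the high-power limit at fixed block length, both for fixed $K$ [7] and for growing $K$ [8]. The first nonlinear correction to the mutual information at large SNR was calculated in [9]. We are not aware of a published evaluation of the mutual information at finite SNR, beyond perturbation theory, for a fiber model with dispersion, nonlinearity, and in-line noise.

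The SSF channel is also a multilayer network, with unitary matrices between coordinatewise nonlinearities. Formulas for the mutual information of such networks were postulated in [10] for orthogonally invariant random matrices, and were proved in [11] for two layers with Gaussian matrices. These arguments average over the matrices. In the SSF channel, every layer uses the same deterministic matrix.

*Contributions:* We evaluate the mutual information considered in [6] when there are many segments, each of them strongly dispersive. This *long-link limit* is defined in Section II-B. In it:

- The rate of i.i.d. Gaussian inputs converges to the value $\mathcal R$ of a scalar control problem, for all powers. No i.i.d. circularly symmetric input does better (Theorem 1).
- The rate $\mathcal R$ has a maximum at a finite power and vanishes at high power (Theorem 2). For these inputs, therefore, no receiver removes the nonlinear peak.
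- For weak noise, $\mathcal R$ and its maximum have closed forms (Theorem 3).

The regime differs from that of [6], where the dispersion per segment is small. A segment here stands for one span with lumped nonlinearity, and our limit is not the nonlinear Schrödinger equation. As in [6], the field is sampled at the Nyquist rate, so spectral broadening is not represented.

Several ideas in the proof are borrowed. The forward and backward estimates are those of multilayer message passing [12]; see [13] for a related receiver for dispersive channels. Their analysis uses the contraction criterion of [14], and is close in purpose to the universality results for deterministic matrices in [15]. Matching bounds come from an area theorem [16], [17]. Threshold saturation [18]–[20] has been used before to prove formulas for mutual information, by introducing an auxiliary coupled system [21]. Here no auxiliary system is needed, since the dispersion itself supplies the coupling.

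Section II describes the channel, Section III states the results, and Section IV evaluates them. Appendix A collects preliminaries, and the other appendices contain the proofs.

*Notation:* Random vectors are in boldface and $j=\sqrt{-1}$. A dot denotes differentiation with respect to $z$. Symmetric matrices are ordered as quadratic forms, and pairs of numbers componentwise. A function $\phi$ of complex variables is *equivariant* if $\phi(e^{j\theta}v)=e^{j\theta}\phi(v)$ for all real $\theta$. Logarithms are natural.

## II. Channel Model

### A. The SSF Channel

The input $\mathbf a_0\in\mathbb C^L$ passes through $K$ segments of length $\Delta_z$ according to

$$
\mathbf a_k=\mathsf U\big(\mathbf a_{k-1}e^{j\gamma\Delta_z|\mathbf a_{k-1}|^2}\big)+\mathbf n_k,\qquad k=1,\dots,K. \tag{1}
$$

The Kerr nonlinearity acts coordinatewise, and the $\mathbf n_k\sim\mathcal{CN}(0,(P_n/K)\mathsf I)$ are independent. The circulant matrix $\mathsf U$ multiplies the DFT component at normalized frequency $\omega\in[-\frac12,\frac12)$ by $e^{j\pi b\omega^2}$. With sampling interval $\Delta_t$ and dispersion parameter $\beta_2$, we have $b=2\pi\beta_2\Delta_z/\Delta_t^2$. Thus $|b|$ is the memory of one segment, in samples. This is the channel of [6]. Complex conjugation reverses the signs of $b$ and $\gamma$, so we take $b>0$ and allow either sign of $\gamma$.

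An input is *admissible* if its entries are i.i.d. with a fixed circularly symmetric distribution of variance $P$.

### B. The Long-Link Limit

Fix $P>0$, $P_n>0$, and

$$
\eta=2K(\gamma\Delta_z)^2>0. \tag{2}
$$

To first order, $\eta P^3$ is the power of the nonlinear interference, as in the Gaussian noise model [3]. We first let $b\to\infty$ and $L/b\to\infty$ with $K$ fixed, and then let $K\to\infty$. The symbols $\underline{\lim}$ and $\overline{\lim}$ denote the iterated lower and upper limits in this order. We write $\lim$ when they agree.

For $0\le z\le1$, the local strengths of the noise and of the nonlinearity are

$$
\nu(z)=\frac{P_n}{P+P_nz},\qquad g(z)=\eta\,(P+P_nz)^2. \tag{3}
$$

### C. Normalization

Let $P_k=P+kP_n/K$, $z_k=(k-1)/K$, $\lambda_k=\gamma\Delta_zP_{k-1}$, and $\rho_k^2=P_{k-1}/P_k$. Then $2\lambda_k^2=g(z_k)/K$ and $\rho_k^{-2}-1=\nu(z_k)/K$.

We call the entries of $\mathsf U^{k-1}\mathbf v$ the *coordinates of $\mathbf v$ in basis $k$*. The vectors $\mathbf x_k=P_k^{-1/2}e^{-2j(\lambda_1+\dots+\lambda_k)}\mathsf U^{-k}\mathbf a_k$ have unit power per sample and satisfy

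$$
\mathbf x_k=\rho_k\tilde{\mathbf x}_k+\sqrt{1-\rho_k^2}\,\boldsymbol\xi_k . \tag{4}
$$

Here the $\boldsymbol\xi_k\sim\mathcal{CN}(0,\mathsf I)$ are independent, and $\tilde{\mathbf x}_k$ results from applying $x\mapsto xe^{j\lambda_k(|x|^2-2)}$ to the coordinates of $\mathbf x_{k-1}$ in basis $k$.

## III. The Information Rate of the SSF Channel

Let $\zeta,\alpha^\circ,\beta^\circ\in[0,1]$. Given a measurable control $c:[0,\zeta]\to[0,1]$, solve

$$
\dot\beta=\beta\big[\nu+g\,(1-3q^2+2\beta q)\big],\qquad q=\beta+(1-\beta)c, \tag{5}
$$

backward from $\beta(\zeta)=\beta^\circ$. The right-hand side is $0$ at $\beta=0$ and $\nu$ at $\beta=1$, so $\beta$ stays in $[0,1]$. Define

$$
V_{\alpha^\circ}(\zeta,\beta^\circ)=\sup_c\Big\{-\log\big(1-\alpha^\circ\beta(0)\big)-2\int_0^\zeta g\,\beta\, q\,c^2\,dz\Big\},\qquad \mathcal R=V_1(1,1). \tag{6}
$$

For $\alpha^\circ<1$, the function $V_{\alpha^\circ}$ is Lipschitz, and $V_{\alpha^\circ}(\zeta,0)=0$. It increases to $V_1$ as $\alpha^\circ\uparrow1$.

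We compare $V$ with the functions

$$
F_k(\beta)=\log(\pi e)-\frac1L\,h\big(\sqrt\beta\,\mathbf x_k+\sqrt{1-\beta}\,\mathbf w\,\big|\,\mathbf x_0\big),\qquad 0\le\beta\le1, \tag{7}
$$

where $k\ge1$ and $\mathbf w\sim\mathcal{CN}(0,\mathsf I)$ is independent of everything else. The two lemmas below hold for every admissible input. The first shows that the slope of $F_k$ determines a lower bound on $F_K(1)$ and also an upper bound. The second bounds the slope.

**Lemma 1.** *The function $F_k$ is convex and nondecreasing, with $F_k(0)=0$. Moreover,*

$$
F_k(1)\le\log\Big(1+\frac{KP}{kP_n}\Big),\qquad F_k(1)\le F_{k-1}(1)-\frac{\nu(z_k)}{K}F_k'(1)\quad(k\ge2). \tag{8}
$$

*Proof:* See Appendix B. ∎

**Lemma 2.** *Let $\zeta\in(0,1]$ and $\alpha^\circ,\beta^\circ\in(0,1)$, and suppose that $V_{\alpha^\circ}(\zeta,\cdot)$ is differentiable at $\beta^\circ$. Then, for every $\beta\in(\beta^\circ,1]$,*

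$$
\underline{\lim}\,F'_{\lceil\zeta K\rceil}(\beta)\ \ge\ \partial_\beta V_{\alpha^\circ}(\zeta,\beta^\circ)\ \ge\ 0. \tag{9}
$$

*Proof:* See Appendix C. ∎

**Theorem 1.** *Let $P,P_n,\eta>0$. In the long-link limit, the input $\mathbf a_0\sim\mathcal{CN}(0,P\mathsf I)$ gives*

$$
\lim\frac1L\,I(\mathbf a_0;\mathbf a_K)=\mathcal R. \tag{10}
$$

*Every admissible input satisfies $\overline{\lim}\,\frac1LI(\mathbf a_0;\mathbf a_K)\le\mathcal R$.*

*Proof:* We have $h(\mathbf a_K)\le L\log(\pi eP_K)$, with equality for the Gaussian input [6, Lemma 1]. Hence $I(\mathbf a_0;\mathbf a_K)/L\le F_K(1)$, with equality for that input. It remains to show that $\lim F_K(1)=\mathcal R$. Fix $\alpha^\circ\in(0,1)$ and write $V=V_{\alpha^\circ}$.

For $0<\epsilon<1$, Lemma 1 gives $F_K(1)\ge\int_0^{1-\epsilon}F_K'(\beta+\epsilon)\,d\beta$. By Fatou's lemma and (9), $\underline{\lim}\,F_K(1)\ge V(1,1-\epsilon)$. Letting $\epsilon\to0$ and then $\alpha^\circ\to1$ proves the lower bound.

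For the upper bound, (9) shows that $\ell(\zeta)=\underline{\lim}\,F'_{\lceil\zeta K\rceil}(1)$ is at least the Lipschitz constant of $V(\zeta,\cdot)$. The choice $c=0$ on $[\zeta,\zeta+\delta]$ gives

$$
V(\zeta+\delta,1)\ge V\big(\zeta,1-\nu(\zeta)\delta+o(\delta)\big).
$$

Thus $-\frac{d}{d\zeta}V(\zeta,1)\le\nu(\zeta)\ell(\zeta)$ almost everywhere. Fix $\zeta_0\in(0,1)$ and sum the second inequality in (8) over $k>\lceil\zeta_0K\rceil$. The first inequality in (8) and Fatou's lemma then yield

$$
\overline{\lim}\,F_K(1)\le\log\Big(1+\frac{P}{\zeta_0P_n}\Big)-V(\zeta_0,1)+V(1,1). \tag{11}
$$

Let $\alpha^\circ\to1$. The zero control shows that $V_1(\zeta_0,1)\ge\log(P/(\zeta_0P_n))+o(1)$ as $\zeta_0\to0$. Therefore $\overline{\lim}\,F_K(1)\le\mathcal R$. ∎

Every control in (6) gives a lower bound on $\mathcal R$. The next theorem gives an explicit upper bound.

**Theorem 2.** *For all $P,P_n,\eta>0$,*

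$$
\mathcal R+\frac{3}{16}\,\eta P^2\big(1-e^{-\mathcal R}\big)\le\log\Big[\Big(1+\frac P{P_n}\Big)\big(3+2\eta(P+P_n)^2\big)\Big]. \tag{12}
$$

*For fixed $P_n$ and $\eta$, it follows that $\mathcal R=O(P^{-2}\log P)$ as $P\to\infty$, and that $\mathcal R$ attains its maximum at a finite power.*

*Proof:* See Appendix D. ∎

For weak noise, the control problem can be solved. For $G>0$, let $\vartheta\in(0,\pi)$ solve $\vartheta\tan(\vartheta/2)=G$, and set

$$
\Lambda(G)=1-\vartheta\cot\vartheta+\log\frac{\sin\vartheta}{\vartheta}. \tag{13}
$$

Let $G^*\approx1.388$ be the value of $G$ at which $\vartheta/\sin\vartheta=3/2$.

**Theorem 3.** *Let $\eta P_n^2\to0$. Uniformly for $\eta P^2$ in compact subsets of $(0,\infty)$,*

$$
\mathcal R=\log\frac P{P_n}-\Lambda(\eta P^2)+o(1).
$$

*Every power that maximizes $\mathcal R$ satisfies $\eta P^2\to G^*$, and*

$$
\max_{P>0}\mathcal R=\log\frac{\sqrt{G^*}\,e^{-\Lambda(G^*)}}{P_n\sqrt\eta}+o(1),\qquad \sqrt{G^*}\,e^{-\Lambda(G^*)}\approx0.727. \tag{14}
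$$

*Proof:* See Appendix E. ∎

## IV. Numerical Example

Table I lists the loss $\Lambda$ relative to the linear channel. The loss behaves as $G/3$ for small $G$ and as $G/2$ for large $G$.

The table also lists the loss $\Lambda_0(G)=\log\frac{e^{2G}-1}{2G}$ of the control $c=0$. This is the loss that a linearized calculation assigns to ideal backpropagation followed by minimum-distance decoding. We mention that identification for orientation and do not prove it. After optimization over the power, the rates with losses $\Lambda$ and $\Lambda_0$ differ by $0.81$ bit.

**Table I.** Weak-noise losses in bits per sample.

| $G=\eta P^2$ | 0.128 | 0.546 | 1.388 | 3.115 | 7.524 |
|---|---|---|---|---|---|
| $\Lambda$ | 0.06 | 0.27 | 0.70 | 1.63 | 4.21 |
| $\Lambda_0$ | 0.19 | 0.86 | 2.44 | 6.35 | 17.8 |

As an illustration, take $K=50$, $\gamma\Delta_z=27\ \mathrm W^{-1}$, and $P_n=50\ \mu\mathrm W$. The leading term of (14) is $5.75$ bits per sample, attained at $4.4$ mW. The expression $\log(1+P/(P_n+\eta P^3))$, which treats all interference as noise, peaks at $3.37$ bits. These numbers evaluate the limiting formulas. We have not bounded the error at finite $b$ and $K$.

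## V. Conclusion

In the long-link limit, we found the rate that an optimal receiver obtains from i.i.d. Gaussian inputs on the SSF channel. The rate peaks and then vanishes as the power grows, and no i.i.d. circularly symmetric constellation improves on it. It remains open how much is gained by inputs with memory that are tailored to the link, and how the formula changes when dispersion and nonlinearity act together within a span.

## Appendix A. Preliminaries

### A.I. Minimum Mean-Square Error

Let $\mathbf x\in\mathbb C^L$ have unit power per sample, let $\mathbf o$ be side information, and let $\mathbf y_B=\sqrt B\,\mathbf x+\mathbf w$. Denote by $E(B)$ the minimum mean-square error (MMSE) per sample of $\mathbf x$ given $(\mathbf y_B,\mathbf o)$. Then $E(B)\le1/(1+B)$, and by [17], [22],

$$
\frac1LI(\mathbf x;\mathbf y_B\mid\mathbf o)=\int_0^BE(B')\,dB',\qquad -E'(B)=\frac2L\,\mathrm E\,\mathrm{tr}\,\mathsf C^2\ge E(B)^2 . \tag{15}
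$$

Here $\mathsf C$ is the real $2L\times2L$ posterior covariance matrix.

### A.II. The Control Problem

For $\alpha,\beta\in[0,1]$ with $\alpha\beta<1$, put

$$
p=\frac{\alpha}{1-\alpha\beta},\qquad J=\beta p,\qquad q=\beta+(1-\beta)^2p=\frac{\alpha+\beta-2\alpha\beta}{1-\alpha\beta},
$$

and let $H=J[\nu+g(1-q^2)]$. Hamilton's equations $\dot\beta=\partial_pH$, $\dot p=-\partial_\beta H$ become

$$
\dot\alpha=-\alpha\big[\nu+g(1-3q^2+2\alpha q)\big],\qquad \dot\beta=\beta\big[\nu+g(1-3q^2+2\beta q)\big]. \tag{16}
$$

We impose $\alpha(0)=\alpha^\circ$ and $\beta(\zeta)=\beta^\circ$, and do not assume that the solution is unique. The *action* of a solution is

$$
A=-\log\big(1-\alpha^\circ\beta(0)\big)+\int_0^\zeta(p\dot\beta-H)\,dz. \tag{17}
$$

**Lemma 3.** *Let $\zeta>0$ and $\alpha^\circ,\beta^\circ\in(0,1)$. Then $V_{\alpha^\circ}(\zeta,\beta^\circ)$ is the largest action of a solution of (16), and solutions take values in $(0,1)^2$. Where $V_{\alpha^\circ}(\zeta,\cdot)$ is differentiable, its derivative equals $p(\zeta)$ for every maximizing solution.*

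*Proof:* Since $\nu>0$, the equations keep $\alpha$ in $(0,1)$ forward and $\beta$ in $(0,1)$ backward. A solution defines the control $c=(1-\beta)p\in(0,1)$. For this control, $p\dot\beta-H=-2g\beta qc^2$, so the payoff in (6) equals $A$.

Conversely, for any real $p$, differentiation of (5) gives

$$
\partial_c\big(p\dot\beta+2g\beta qc^2\big)=2g\beta(3q-\beta)\big(c-(1-\beta)p\big). \tag{18}
$$

Hence $\dot\beta$ is strictly decreasing in $c$, and the running cost is a convex function of $\dot\beta$. By Filippov's theorem an optimal control exists, and it obeys Pontryagin's principle [23]. That is, it minimizes $p\dot\beta+2g\beta qc^2$, where the costate $p$ starts from $p(0)=\alpha^\circ/(1-\alpha^\circ\beta(0))$.

By (18), $c=(1-\beta)p$ as long as this number lies in $(0,1)$. During that time, $\alpha=p/(1+\beta p)$ and $\beta$ solve (16). Since (16) keeps $\alpha$ in $(0,1)$, this holds on all of $[0,\zeta]$.

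Finally, fix a maximizing control and vary $\beta^\circ$. The payoff is a smooth function that touches $V_{\alpha^\circ}(\zeta,\cdot)$ from below, and its derivative is the costate $p(\zeta)$. ∎

### A.III. Frequency-Dependent Form of (16)

Define the positive semidefinite matrix

$$
\Gamma(\alpha,\beta)=\frac1{1-\alpha\beta}\begin{pmatrix}\alpha&-\alpha\beta\\-\alpha\beta&\beta\end{pmatrix},
$$

with rows and columns indexed by $0$ and $1$. It is increasing in both arguments, because

$$
(1-\alpha\beta)^2\partial_\beta\Gamma=(-\alpha,1)^T(-\alpha,1),\qquad (1-\alpha\beta)^2\partial_\alpha\Gamma=(1,-\beta)^T(1,-\beta). \tag{19}
$$

For $i\in\{0,1\}^4$, let $\tau(i)=i_1-i_2+i_3-i_4$. For bounded symmetric matrix functions of $\omega\in\mathbb R/\mathbb Z$, define

$$
Q(\Gamma_1,\dots,\Gamma_4)=\int\sum_{i,i'}\tau(i)\tau(i')\prod_{r=1}^4\Gamma_r(\omega_r)_{i_ri'_r}.
$$

The integral is with respect to the uniform probability measure on $\omega_1-\omega_2+\omega_3-\omega_4=0$. The form $Q$ is multilinear and invariant under cyclic permutations. It is nonnegative on positive semidefinite arguments. We abbreviate $Q(\Gamma,\Gamma,\Gamma,\Gamma)$ to $Q(\Gamma)$.

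Given functions $\alpha(\omega)$ and $\beta(\omega)$, let $\Gamma=\Gamma(\alpha,\beta)$, and define the symmetric matrix $\Sigma(\omega)$ by

$$
Q(\Gamma_1,\Gamma,\Gamma,\Gamma)=\int\mathrm{tr}\big[\Gamma_1(\omega)\Sigma(\omega)\big]\,d\omega\qquad\text{for all }\Gamma_1 .
$$

Then $\Sigma\succeq0$, and $\Sigma$ is increasing in $(\alpha,\beta)$. It is Lipschitz in $(\alpha,\beta)$ while $\alpha\beta$ stays bounded away from $1$. Its entries are sums of convolutions, so they are continuous in $\omega$. With $\Sigma[v]=v\Sigma v^T$, consider

$$
\dot\alpha=g\,\Sigma[(-\alpha,1)]-(\nu+g)\alpha,\qquad -\dot\beta=g\,\Sigma[(1,-\beta)]-(\nu+g)\beta. \tag{20}
$$

If $\alpha$ and $\beta$ do not depend on $\omega$, expanding $Q$ gives $Q(\Gamma)=4q^2\det\Gamma=4Jq^2$. Since $dQ=4\,\mathrm{tr}(\Sigma\,d\Gamma)$, it follows from (19) that (20) then coincides with (16).

## Appendix B. Proof of Lemma 1

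Let $B=\beta/(1-\beta)$, and let $E_k$ be the MMSE function of $\mathbf x_k$ with side information $\mathbf x_0$. By (15), $F_k(\beta)=\log(1+B)-\int_0^BE_k$. Hence

$$
F_k'(\beta)=(1+B)-(1+B)^2E_k(B)\ge0 . \tag{21}
$$

By (15) again, the derivative of (21) with respect to $B$ is at least $(1-(1+B)E_k)^2$. This proves convexity. The first inequality in (8) restates the bound $h(\mathbf a_k\mid\mathbf a_0)\ge L\log(\pi ekP_n/K)$, which is proved in [5].

Define $\tilde F_k$ by (7) with $\tilde{\mathbf x}_k$ in place of $\mathbf x_k$. It is convex on $[0,1)$, and $F_k(\beta)=\tilde F_k(\rho_k^2\beta)$ by (4). The Kerr map is a volume-preserving bijection, and adding independent noise does not reduce entropy. Hence $\tilde F_k(\beta)\le F_{k-1}(1)-\log\beta$. Letting $\beta\to1$, we obtain

$$
F_{k-1}(1)\ge\tilde F_k(\rho_k^2)+(1-\rho_k^2)\tilde F_k'(\rho_k^2)=F_k(1)+(\rho_k^{-2}-1)F_k'(1).\qquad∎
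$$

## Appendix C. Proof of Lemma 2

By (21), we need an upper bound on the MMSE of $\mathbf x_n$, where $n=\lceil\zeta K\rceil$. We let a genie reveal the field in sparse time windows, and we construct estimates that spread outward from those windows.

Sections C.I–C.III derive a recursion for the quality of the estimates. Section C.IV shows that it reaches a solution of (16) with the largest action. Section C.V removes the genie.

### C.I. The Limit of Large Dispersion

Fix $K$, a period $T\ge2$, and finitely many independent $\mathcal{CN}(0,\mathsf I)$ vectors, called *sources*. Let $\mu=\lfloor L/(TKb)\rfloor$, and give sample $l$ the *slow time* $s_l=T\mu l/L\in\mathbb R/T\mathbb Z$.

Let $\mathsf S$ be the cyclic shift with frequency response $e^{2\pi j\omega}$. Let $\mathsf M_k$ multiply coordinate $l$ in basis $k$ by $e^{2\pi js_l/T}$. Equip the time–frequency plane $\Omega=(\mathbb R/T\mathbb Z)\times[-\frac12,\frac12)$ with the uniform probability measure.

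**Lemma 4.** *Every sequence with $b,L/b\to\infty$ has a subsequence along which there is a Hilbert space $\mathcal H$ with the following properties. Its elements are sequences of random vectors, modulo null sequences, and include the sources. Its inner product is the limit of $\frac1L\mathrm E[\mathbf v'^\dagger\mathbf v]$.*

*(a) The algebra $L^\infty(\Omega)$ acts on $\mathcal H$. The operators $\mathsf S$ and $\mathsf M_k$ act as $e^{2\pi j\omega}$ and $e^{2\pi j(t-z_k\omega)/T}$. Each pair $v,v'$ has a density $[v,v']\in L^1(\Omega)$ such that the inner product of $\phi v$ and $v'$ is $\int\phi\,[v,v']$.*

*(b) Let $\langle v\rangle$ be the closed invariant subspace generated by $v$. Then $\mathcal H$ is the orthogonal sum of the spaces $\langle\xi\rangle$, over all sources $\xi$, and of invariant subspaces $\mathcal N_1,\dots,\mathcal N_K$.*

*(c) For each $k$ there is a local model, consisting of a uniform $s\in\mathbb R/T\mathbb Z$ and a random sequence $(v_d)_{d\in\mathbb Z}$ for each $v\in\mathcal H$. Given $s$, these sequences are jointly stationary with cross-spectra $\omega\mapsto[v,v'](s+z_k\omega,\omega)$, and those with $v\in\mathcal N_k^\perp$ are jointly circular Gaussian. The map $v\mapsto v_0$ is an isometry onto the square-integrable functions of $s$ and of these Gaussian variables that are equivariant in the latter. It maps $\mathcal N_k$ onto the part of Wiener-chaos order at least three.*

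*(d) Apply a continuous equivariant function of at most linear growth, which may also depend on the slow time, to the coordinates in basis $k$ of finitely many elements of $\mathcal H$. The result lies in $\mathcal H$ and is given by the same function in the local model.*

*Proof:* Van der Corput's second-derivative test [24, Thm. 2.2] gives, for each fixed integer $i\ne0$,

$$
\max_{l,m}|(\mathsf U^i)_{lm}|=O\big(\sqrt b/L+1/\sqrt b\big)\to0 . \tag{22}
$$

*Trees.* A tree is a tensor with one root index and several leaf indices. Each leaf is attached to a source or to its conjugate. The tree represents the random vector obtained by contracting the leaves with the Wick product of the source variables; see [25] for Wick products. A *slice* is obtained by fixing the root index.

The trees of type $0$ are the vectors $\mathsf M_1^i\mathsf S^d\boldsymbol\xi$, where $\boldsymbol\xi$ is a source. For $1\le k\le K$, a tree of type $k$ is built from an integer $i$ and an odd number $r\ge3$ of trees $v^1,\dots,v^r$ of types other than $k$. Its slice $l$ in basis $k$ is

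$$
e^{2\pi jis_l/T}\,v^1_l\otimes\overline{v^2_l}\otimes v^3_l\otimes\dots\otimes v^r_l .
$$

The span of the trees of type $k$ is invariant under $\mathsf S$ and $\mathsf M_k$.

A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. We claim:

1. Every flattening of a tree has operator norm at most $1$.
2. If a tree is not of type $k$, every flattening of its slices in basis $k$ has norm $o(1)$, uniformly in $l$.

Type $0$ is immediate. For other types, both tensors have the form $\sum_mu_m\mathsf A_m\otimes\mathsf B_m\otimes\cdots$. The factors are slices of the subtrees and, in claim 1, a unit vector for the root. In claim 1, $|u_m|=1$. In claim 2, $\max|u_m|\to0$ by (22).

Given a flattening, we can choose two distinct factors $\mathsf A_m$ and $\mathsf B_m$ such that the first has a row index and the second a column index. Let $\mathsf C_m$ collect the other factors. Writing the sum as a block row times a block diagonal times a block column gives

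$$
\Big\|\sum_mu_m\mathsf A_m\otimes\mathsf B_m\otimes\mathsf C_m\Big\|\le\max_m|u_m|\,\Big\|\sum_m\mathsf A_m\mathsf A_m^\dagger\Big\|^{1/2}\Big\|\sum_m\mathsf B_m^\dagger\mathsf B_m\Big\|^{1/2}\max_m\|\mathsf C_m\| .
$$

The two square roots are norms of flattenings of subtrees or of the identity matrix. Also, $\|\mathsf C_m\|$ is at most a product of Frobenius norms of slices. Claim 1 for the subtrees bounds each of these by $1$, so both claims follow by induction. In particular, the covariance matrix of each tree has bounded operator norm.

*Moments.* Expand a joint moment of coordinates $l$ in basis $k$ by Wick's formula, splitting each tree of type $k$ into its subtrees. Every term is a complete contraction of slices of trees of types other than $k$.

Suppose that two slices are joined along some, but not all, of the leaves of one of them. By claim 2, contracting these two first gives a tensor with Frobenius norm $o(1)$. By the Cauchy–Schwarz inequality, the whole term is $o(1)$.

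The remaining terms pair whole slices, and never two subtrees of the same type-$k$ tree. These are exactly the terms in the moments of Gaussian variables and their Wick products. Thus trees of types other than $k$ are asymptotically jointly Gaussian. A tree of type $k$ is, up to $o(1)$ in mean square, $e^{2\pi jis_l/T}$ times the Wick product of its subtrees. The Gaussian variables are circular because every tree is equivariant.

*The limit space.* Shifting all sources by $\mathsf S$ shifts a tree and multiplies it by an integer power of $e^{2\pi j\mu/L}$. Hence the covariance of two trees at coordinate $l$ is a bounded constant times an integer power of $e^{2\pi js_l/T}$, and each tree has a circulant covariance matrix. Choose a subsequence along which these countably many constants converge.

Let $\mathcal H$ be the closed span of the trees under the seminorm $\limsup(\frac1L\mathrm E\|\mathbf v\|^2)^{1/2}$. It is complete by a diagonal argument. Let $\mathcal N_k$ be the closed span of the trees of type $k$.

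The operator $\mathsf M_1$ shifts the frequency by $\mu/L$, and $b\mu/L\to1/(TK)$. Therefore $\mathsf M_k=\mathsf U^{1-k}\mathsf M_1\mathsf U^{k-1}$ equals $\mathsf M_1$ times a unitary filter whose response tends to $e^{-2\pi jz_k\omega/T}$ for $|\omega|<\frac12$. Because trees have bounded covariance, this filter can be approximated on them by polynomials in $\mathsf S^{\pm1}$.

It follows that $\mathsf M_1$ and $\mathsf S$ are commuting unitary operators on $\mathcal H$, and that they preserve the closed span of each type. The joint spectral measure of a tree has a bounded density, since its covariance is bounded and circulant. Hence all spectral measures are absolutely continuous. This proves (a).

Now choose $l$ uniformly. The moment calculation shows that $s_l$ and the coordinates $l$ of finitely many elements of $\mathcal H$ converge jointly in law and in second moments. The limit defines the local model, with $v_d=(\mathsf S^dv)_0$. Wick polynomials of different orders are orthogonal, and together they span all square-integrable functions. This gives (b) and (c).

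For (d), let $v$ be the element that represents the given function in the local model. Joint convergence with second moments shows that $v$ differs from the coordinatewise construction by a null sequence. ∎

### C.II. Estimation Across One Kerr Step

In this subsection, $[\cdot,\cdot]$ denotes the cross-spectrum of stationary sequences. Multiplying a sequence by a function of $\omega$ means filtering it.

**Lemma 5.** *Let $r_0<1$ and $|\lambda|\le1$, and let $\alpha,\tilde\beta$ be measurable functions of $\omega$ with values in $[0,1]$. Let $a,w',w$ be independent stationary circular Gaussian sequences with spectra $1$, $\alpha(1-\alpha)$, and $\tilde\beta(1-\tilde\beta)$. Put*

$$
\tilde a_l=a_le^{j\lambda(|a_l|^2-2)},\qquad m=\alpha a+w',\qquad y=\tilde\beta\tilde a+w .
$$

*For every measurable $\beta$ with $0\le\beta\le\min(\tilde\beta,r_0)$, there is a stationary equivariant function $f$ of $(m,y)$ such that $[f,w]=0$ and, almost everywhere,*

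$$
1-[\tilde a-f,\tilde a-f]\ge\alpha+2\lambda^2\big(\Sigma[(-\alpha,1)]-\alpha\big)-C|\lambda|^3 . \tag{23}
$$

*Here $\Sigma$ is computed from $(\alpha,\beta)$, and $C$ depends only on $r_0$.*

*Proof:* By filtering $y$ and adding independent Gaussian noise, we may replace it with $y=\sqrt B\,\tilde a+w$, where $w$ is white with unit variance and $B=\beta/(1-\beta)$. An estimate that is uncorrelated with the new $w$ is uncorrelated with the old one. Averaging over the added noise keeps this property and does not increase the error spectrum.

Let $u=1-\alpha$ and $D=\sqrt B\,w$, and define

$$
d=\frac{\sqrt B}{1+uB}\big(y-\sqrt B\,m\big),\qquad \hat a=m+ud .
$$

At $\lambda=0$, these are the conditional means of $D$ and $a$ given $(m,y)$. The pair $(d^0,d^1)=(\hat a-d,d)$ then has spectral matrix $\Gamma(\alpha,\beta)$. With colons denoting Wick ordering for the covariances at $\lambda=0$, set

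$$
f_1=j\Big\{{:}\hat a\,\bar{\hat a}\,\hat a{:}+u\big({:}\hat a\,\bar d\,\hat a{:}-2\,{:}d\,\bar{\hat a}\,\hat a{:}\big)\Big\}
=j\sum_iv_{i_1}\tau(i)\,{:}d^{i_2}\overline{d^{i_3}}d^{i_4}{:}\,,
$$

where $(v_0,v_1)=(-\alpha,1)$. At $\lambda=0$, Wick's formula gives $[f_1,f_1]=2\Sigma[(-\alpha,1)]$.

All expansions in $\lambda$ below are uniform in $\omega$, $\alpha$, and $\beta$. To see this, note that every sequence used is a sum of filtered products of at most three factors. Each factor is a bounded filtering of an i.i.d. vector sequence whose cumulants are smooth in $\lambda$. By the moment–cumulant formula, each cross-spectrum is a polynomial in those cumulants. Its coefficients are products and convolutions of the bounded frequency responses, and so are bounded.

We have

$$
\mathrm E[\tilde a_0\bar a_0]=\frac{e^{-2j\lambda}}{(1-j\lambda)^2}=1-\lambda^2+O(\lambda^3).
$$

Thus $[\tilde a-m,\tilde a-m]=1-\alpha+2\lambda^2\alpha+O(\lambda^3)$, and the covariances of $(m,y)$ differ by $O(\lambda^2)$ from their values at $\lambda=0$. The derivatives of $f_1$ with respect to $w$ are Wick polynomials of order two, so their means are $O(\lambda^2)$. Gaussian integration by parts gives $[f_1,w]=O(\lambda^2)$.

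Next, $a-m$ is independent of $m$ and has spectrum $u$. Given $m$, the sequence $f_1$ depends on $a$ only through $y$. We integrate by parts in $a-m$, apply the chain rule, and integrate by parts back in $w$. This gives

$$
[f_1,a-m]=u\,[f_1,\chi],\qquad \chi_l=\overline{\Big(\frac{\partial\tilde a_l}{\partial a_l}\Big)}D_l+\frac{\partial\tilde a_l}{\partial\bar a_l}\,\bar D_l .
$$

Expanding the Kerr map, we find $\tilde a-a+u\chi=uD+\lambda\Xi+O(\lambda^2)$, where

$$
\Xi=j\big\{(|a|^2-2)a+u\big(a^2\bar D-2(|a|^2-1)D\big)\big\}.
$$

This is the Wick polynomial that defines $f_1$, with $(a,D)$ in place of $(\hat a,d)$. At $\lambda=0$, its conditional mean given $(m,y)$ is therefore $f_1$. Consequently,

$$
[f_1,\tilde a-m]=2\lambda\,\Sigma[(-\alpha,1)]+O(\lambda^2).
$$

Take $f=m+\lambda(f_1-[f_1,w]\,y)$. Then $[f,w]=0$, and

$$
[\tilde a-f,\tilde a-f]=1-\alpha+2\lambda^2\alpha-4\lambda^2\Sigma[(-\alpha,1)]+2\lambda^2\Sigma[(-\alpha,1)]+O(\lambda^3).\qquad∎
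$$

The sequence $\tilde a$ is also white Gaussian, and the inverse Kerr map has parameter $-\lambda$. Hence the lemma applies with the two sides exchanged. The substitution $i\mapsto(1,1,1,1)-i$ changes only the sign of $\tau$, so the exchanged version of (23) contains $\Sigma[(1,-\tilde\beta)]$.

### C.III. Forward and Backward Estimates

Fix an integer $N$. The estimator observes the following vectors.

- The input $\mathbf x_0$.
- The vector $\sqrt{\beta^\circ}\,\mathbf x_n+\sqrt{1-\beta^\circ}\,\boldsymbol\xi^*$.
- For each $k=\lceil in/N\rceil$, $i=1,\dots,N$, the two *seeds* $\Pi(\sqrt N\mathbf x_k+\boldsymbol\xi_k')$ and $\Pi(\sqrt N\mathbf x_k+\boldsymbol\xi_k'')$.

The noise vectors are new sources. The projection $\Pi$ keeps the coordinates in basis $1$ whose slow time lies in $[-1,0]$. On $\mathcal H$, it acts as the indicator of $t\in[-1,0]$.

An admissible input can be generated by applying an equivariant square-integrable function to the coordinates of a source $\boldsymbol\xi_0$. The same is true of $\tilde{\mathbf x}_1$. Expansion in Wick polynomials shows that both lie in $\langle\xi_0\rangle\oplus\mathcal N_1$. Both have density $1$, since their entries are i.i.d.

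Give $\xi_k$ and $\xi_k'$ the label $k$, give $\xi_k''$ the label $k+1$, and give $\xi^*$ the label $n+1$. For $k\ge1$, let

$$
\mathcal L_k=\bigoplus_{\mathrm{label}(\xi)\le k}\langle\xi\rangle\ \oplus\ \mathcal N_1\oplus\dots\oplus\mathcal N_k .
$$

Then $x_k\in\mathcal L_k$ and $[x_k,x_k]=1$. Indeed, for $k\ge2$ we have $x_{k-1}\in\mathcal N_k^\perp$ by induction. So $x_{k-1}$ is white Gaussian in local model $k$, and $\tilde x_k$ is white and lies in $\langle x_{k-1}\rangle\oplus\mathcal N_k$.

Let $\mathcal O\subset\mathcal H$ consist of the elements represented by functions of the observations. It is a closed invariant subspace. By Lemma 4(d) and density, it contains every square-integrable equivariant function of its elements in any local model.

Define $m_k$ and $y_k$ as the orthogonal projections of $x_k$ onto

$$
\mathcal O\cap\mathcal L_k\qquad\text{and}\qquad\mathcal O\cap\big(\langle x_k\rangle\oplus\mathcal L_k^\perp\big),
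$$

respectively. Their *qualities* are $\alpha_k=[m_k,m_k]$ and $\beta_k=[y_k,y_k]$. Both subspaces are invariant. Hence $1-\alpha_k\le[x_k-f,x_k-f]$ almost everywhere for each $f$ in the first subspace, and likewise for $\beta_k$ and the second. In particular, $\alpha_1\ge\rho_1^2$ and $\beta_n\ge\beta^\circ$. At the seed positions, $\alpha_k,\beta_k\ge N/(N+1)$ for $t\in[-1,0]$.

For a pair $X=(\alpha,\beta)$ of functions of $(t,\omega)$, let $\Sigma_X(z,t,\omega)$ be the matrix $\Sigma(\omega)$ computed from the restriction of $X$ to the line

$$
\omega'\mapsto\big(t+z(\omega'-\omega),\,\omega'\big).
$$

This line stays within distance $1$ of $t$. It is through these lines that dispersion couples different times.

**Lemma 6.** *Let $2\le k\le n$ and $r_0<1$. Suppose that $0\le X\le(\alpha_{k-1},\beta_k)$ and $X\le(r_0,r_0)$. With $\nu$, $g$, and $\Sigma_X$ evaluated at $z_k$, we have almost everywhere*

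$$
\begin{aligned}
\alpha_k&\ge\alpha_{k-1}+\tfrac1K\big\{g\,\Sigma_X[(-\alpha_{k-1},1)]-(\nu+g)\alpha_{k-1}\big\}-CK^{-3/2},\\
\beta_{k-1}&\ge\beta_k+\tfrac1K\big\{g\,\Sigma_X[(1,-\beta_k)]-(\nu+g)\beta_k\big\}-CK^{-3/2}.
\end{aligned} \tag{24}
$$

*The constant $C$ depends only on $P$, $P_n$, $\eta$, and $r_0$.*

*Proof:* By the properties of projections and (4),

$$
m_{k-1}=\alpha_{k-1}x_{k-1}+w',\qquad \rho_ky_k=\tilde\beta\,\tilde x_k+w,\qquad\tilde\beta=\rho_k^2\beta_k .
$$

Here $w'\in\mathcal L_{k-1}$ is orthogonal to $\langle x_{k-1}\rangle$, and $w\in\langle\xi_k\rangle\oplus\mathcal L_k^\perp$. Their densities are $\alpha_{k-1}(1-\alpha_{k-1})$ and $\tilde\beta(1-\tilde\beta)$.

The spaces $\langle x_{k-1}\rangle$, $\langle w'\rangle$, and $\langle w\rangle$ are mutually orthogonal and lie in $\mathcal N_k^\perp$. Given $s$, local model $k$ is therefore the setting of Lemma 5. An estimate supplied by that lemma is an element of $\mathcal O$ that lies in

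$$
\langle x_{k-1}\rangle\oplus\langle w'\rangle\oplus\langle w\rangle\oplus\mathcal N_k .
$$

The estimate $f$ of $\tilde x_k$ has no component in $\langle w\rangle$, so it lies in $\mathcal L_{k-1}\oplus\mathcal N_k$. Using $\rho_kf$ to estimate $x_k$ gives $\alpha_k\ge\rho_k^2(1-[\tilde x_k-f,\tilde x_k-f])$.

With the sides exchanged, the estimate of $x_{k-1}$ has no component in $\langle w'\rangle$. It thus lies in $\langle x_{k-1}\rangle\oplus\mathcal L_{k-1}^\perp$ and gives a lower bound on $\beta_{k-1}$.

In both cases, apply (23) with $2\lambda_k^2=g/K$ and $\rho_k^2=1-\nu/K+O(K^{-2})$. By monotonicity of $\Sigma$, we may lower the qualities that enter it to $\rho_k^2X$. Replacing $\rho_k^2X$ by $X$ costs $O(K^{-2})$. ∎

### C.IV. Threshold Saturation

Let $\bar X=(\bar\alpha,\bar\beta)$ be a solution of (16) with the largest action. Denote its matrices by $\bar\Gamma(z)$ and $\bar\Sigma(z)$, and choose $r_0<1$ with $\bar\alpha,\bar\beta\le r_0$.

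Fix $0<\epsilon<\min(\alpha^\circ,\beta^\circ)$. The *response* to a given function $\Sigma(z)$ with $0\preceq\Sigma\preceq\bar\Sigma$ is the solution of the two decoupled equations (20) with

$$
\alpha(0)=\alpha^\circ-\epsilon,\qquad\beta(\zeta)=\beta^\circ-\epsilon .
$$

By comparison, the response lies between $0$ and $\bar X$, increases with $\Sigma$, and decreases with $\epsilon$. It is uniformly Lipschitz in $z$, and it depends continuously on $\Sigma\in L^1(dz)$.

We define profiles $X^i(z,t,\omega)$ for $t\in\mathbb R$. For $t\le0$, let $X^i=\bar X$ for all $i$. For $t>0$, let $X^0=0$, and let $X^{i+1}(\cdot,t,\omega)$ be the response to $\Sigma_{X^i}(\cdot,t,\omega)$.

By induction, the profiles increase with $i$ and are nonincreasing in $t$. Let $X$ be their limit, and let $Y_\epsilon(z,\omega)=\lim_{t\to\infty}X(z,t,\omega)$. By dominated convergence, $Y_\epsilon$ solves (20) with $\Sigma$ computed from $Y_\epsilon$ itself.

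**Lemma 7.** *As $\epsilon\downarrow0$, $Y_\epsilon$ increases to a solution $(\alpha^*,\beta^*)$ of (16) that does not depend on $\omega$ and has the largest action.*

*Proof:* We first use the sliding method [26] to show that the limit does not depend on $\omega$. The function $Y_\epsilon$ is continuous in $\omega\in\mathbb R/\mathbb Z$, uniformly in $z$, and rotations of $\omega$ map solutions to solutions. For $\epsilon'<\epsilon$, consider the set of $\theta$ such that

$$
Y_\epsilon(z,\omega+\theta)\le Y_{\epsilon'}(z,\omega)\qquad\text{for all }z,\omega .
$$

This set is closed and contains $0$. If $\theta$ belongs to it, the two matrices $\Sigma$ are ordered and the boundary values differ by $\epsilon-\epsilon'$. Comparison in (20) then shows that the inequality holds with a uniform positive gap. Hence the set is also open, and it is the whole circle.

Thus $\sup_\omega Y_\epsilon\le\inf_\omega Y_{\epsilon'}$. The increasing limit is therefore constant in $\omega$, and it solves (16) with boundary values $\alpha^\circ,\beta^\circ$.

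We next compare actions. Evaluate the following expression on the response to $\Sigma$:

$$
\Psi_\epsilon(\Sigma)=-\log\big(1-\alpha(0)\beta(0)\big)+\int_0^\zeta\big[p\dot\beta-(\nu+g)J+g\,\mathrm{tr}(\Sigma\Gamma)\big]dz .
$$

By (19), equations (20) say that the right-hand side is stationary under variations of $(\alpha,\beta)$ that fix $\alpha(0)$ and $\beta(\zeta)$. The derivative of $\Psi_\epsilon$ in a direction $\Sigma_1$ is thus $\int g\,\mathrm{tr}(\Gamma\Sigma_1)\,dz$. For a solution of (16) with its own $\Sigma$, we have $\mathrm{tr}(\Sigma\Gamma)=Q(\Gamma)=4Jq^2$. Hence (17) becomes

$$
A=\Psi_0(\Sigma)-\frac34\int_0^\zeta g\,Q(\Gamma)\,dz . \tag{25}
$$

Now let $\Gamma=\Gamma(X)$ and $\Sigma=\Sigma_X$. For $\delta>0$, let a superscript $+$ denote evaluation at $t-\delta$. Then $\Sigma^+\succeq\Sigma$. For every $t$, the response to any matrix between them is at most $X^+$. Therefore

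$$
\Psi_\epsilon(\Sigma^+)-\Psi_\epsilon(\Sigma)\le\int_0^\zeta g\,\mathrm{tr}\big[\Gamma^+(\Sigma^+-\Sigma)\big]dz . \tag{26}
$$

Integrate (26) over $t\in\mathbb R$ and $\omega$. Write $\Gamma_\epsilon,\Sigma_\epsilon$ for the matrices of $Y_\epsilon$. The left-hand side becomes

$$
\delta\Big[\Psi_\epsilon(\bar\Sigma)-\int\Psi_\epsilon\big(\Sigma_\epsilon(\cdot,\omega)\big)\,d\omega\Big].
$$

On the right-hand side, substitute $t=s+z\omega$. For fixed $z$ and $s$, the integral of the trace over $\omega$ is

$$
Q(\Gamma^+)-Q(\Gamma^+,\Gamma,\Gamma,\Gamma)=\frac34\big[Q(\Gamma^+)-Q(\Gamma)\big]+O\Big(\Big(\int\|\Gamma^+-\Gamma\|\,d\omega\Big)^2\Big). \tag{27}
$$

This follows from multilinearity and cyclic symmetry, because any two of the four frequencies in $Q$ are independent. The main term integrates over $s$ to $\frac34\delta\,[Q(\bar\Gamma)-Q(\Gamma_\epsilon)]$.

We claim that the remainder in (27) integrates over $s$ and $z$ to $o(\delta)$. Let $\varphi$ be the sum of the two components of $X$, so that $\|\Gamma^+-\Gamma\|\le C(\varphi^+-\varphi)$. Fix $z$ and $\omega\ne\omega'$, and consider

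$$
\frac1\delta\int(\varphi^+-\varphi)(z,s+z\omega,\omega)\;(\varphi^+-\varphi)(z,s+z\omega',\omega')\,ds .
$$

This quantity is bounded. It tends to zero as $\delta\to0$, unless the two monotone functions of $s$ have a common jump.

For fixed $\omega$, the size of the jump of $\varphi(z,\cdot,\omega)$ at a point $t$ is Lipschitz in $z$. A jump that occurs for some $z$ therefore occurs for a rational $z$. So all jump locations lie in one countable set $\mathcal D_\omega$. A common jump requires $z(\omega-\omega')\in\mathcal D_\omega-\mathcal D_{\omega'}$, which holds for only countably many $z$. Dominated convergence proves the claim.

Dividing by $\delta$ and letting $\delta\to0$, we obtain

$$
\Psi_\epsilon(\bar\Sigma)-\frac34\int g\,Q(\bar\Gamma)\,dz\ \le\ \int\Psi_\epsilon(\Sigma_\epsilon)\,d\omega-\frac34\int g\,Q(\Gamma_\epsilon)\,dz .
$$

Let $\epsilon\to0$. By (25), the action of $(\alpha^*,\beta^*)$ is at least that of $\bar X$. ∎

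### C.V. Completion of the Proof

Lemma 6 with $X=0$ shows that a quality decreases by at most $O(1/K)$ per segment. Consecutive seeds are at most $K/N+1$ segments apart. We can therefore choose $N$, independently of $T$, such that for all large $K$,

$$
\alpha_k,\beta_k>r_0\qquad\text{for }t\in[-1,0]\text{ and }1\le k\le n. \tag{28}
$$

Represent $\mathbb R/T\mathbb Z$ by $[-1,T-1)$. We claim that, for each fixed $\epsilon$ and $i$,

$$
(\alpha_k,\beta_k)(t,\omega)\ge X^i(z_k,t,\omega)-o(1)\qquad\text{as }K\to\infty. \tag{29}
$$

The error is uniform in $k$, in almost all $(t,\omega)$, and in the subsequence chosen in Lemma 4.

For $i=0$, and for $t\in[-1,0]$, the claim follows from (28). Assume that it holds for $i$, and let $0<t<T-1$. The line through $(t,\omega)$ stays in $(-1,T)$, and on $[T-1,T)$ the next seed window gives qualities above $r_0$. Hence (24) holds with $\Sigma_{X^i}$ in place of $\Sigma_X$, up to errors $o(1/K)$.

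With this matrix fixed, the right-hand sides of (24) are increasing in $\alpha_{k-1}$ and $\beta_k$ for large $K$. The qualities therefore dominate, up to $o(1)$, the Euler scheme for the response to $\Sigma_{X^i}$. The boundary values are covered by $\alpha_1\ge\rho_1^2$ and $\beta_n\ge\beta^\circ$.

Since $X^i$ is Lipschitz in $z$ and monotone in $t$, the function $z\mapsto\Sigma_{X^i}(z,t,\omega)$ has uniformly bounded variation. So the Euler scheme converges uniformly to $X^{i+1}$. This proves (29).

Let $E_n^{\mathrm s}$ be the MMSE function of $\mathbf x_n$ when the side information consists of $\mathbf x_0$ and the seeds. Put $B^\circ=\beta^\circ/(1-\beta^\circ)$. Because $m_n$ is orthogonal to $\langle\xi^*\rangle$, a linear combination of $m_n$ and the observation of $x_n$ has error density

$$
\frac{(1-\alpha_n)(1-\beta^\circ)}{1-\alpha_n\beta^\circ}.
$$

For each $K$, take the subsequence in Lemma 4 from a sequence that realizes the upper limit of $E_n^{\mathrm s}(B^\circ)$. Apply (29), let $i\to\infty$, use $X\ge Y_\epsilon$, and let $\epsilon\to0$. Lemma 7 gives

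$$
\overline{\lim}\,E_n^{\mathrm s}(B^\circ)\le E^*:=\frac{(1-\alpha^*(\zeta))(1-\beta^\circ)}{1-\alpha^*(\zeta)\beta^\circ}. \tag{30}
$$

It remains to remove the seeds. They comprise $2N(L/T)(1+o(1))$ Gaussian channel outputs, each at SNR $N$. Thus they carry at most $L\iota$ nats about $(\mathbf x_0,\dots,\mathbf x_n)$, where $\iota=2N\log(1+N)/T+o(1)$.

By (15) and the chain rule, $\int_0^B(E_n-E_n^{\mathrm s})\le\iota$ for every $B$. The integrand is nonnegative and both MMSE functions are decreasing. For $B>B^\circ$, this gives

$$
E_n(B)\le E_n^{\mathrm s}(B^\circ)+\frac{\iota}{B-B^\circ}.
$$

Letting $T\to\infty$ after the long-link limit yields $\overline{\lim}\,E_n(B)\le E^*$. Substitute this in (21), use the convexity of $F_n$, and let $B\downarrow B^\circ$. For every $\beta>\beta^\circ$,

$$
\underline{\lim}\,F_n'(\beta)\ge(1+B^\circ)-(1+B^\circ)^2E^*=\frac{\alpha^*(\zeta)}{1-\alpha^*(\zeta)\beta^\circ}.
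$$

By Lemmas 3 and 7, the right-hand side equals $\partial_\beta V_{\alpha^\circ}(\zeta,\beta^\circ)$. ∎

## Appendix D. Proof of Theorem 2

Fix a control in (6), with $\zeta=\alpha^\circ=\beta^\circ=1$, whose payoff $r$ is nonnegative. Let $W=-\log(1-\beta)$ and $\kappa=2g\beta qc^2$, so that $r=W(0)-\int_0^1\kappa$. Equation (5) can be written as

$$
\dot\beta=\nu\beta+g\beta(1-\beta)\big[(1-c)(1+q)-2qc\big]. \tag{31}
$$

It follows that

$$
\begin{aligned}
\dot W+\kappa&\ge g\beta(1-c)(1+q-2qc)\ge0,\\
\dot W+2\kappa&\ge g\beta\big[(1-c)(1+q-2qc)+2qc^2\big]\ge\tfrac34g\beta .
\end{aligned}
$$

For the last step, note that the bracket is affine in $q\in[c,1]$. At $q=1$ it equals $2(1-c)^2+2c^2\ge1$, and at $q=c$ it equals $1-3c^2+4c^3\ge\frac34$.

The first line gives $W(z)\ge r$, that is, $\beta(z)\ge1-e^{-r}$ for all $z$. Integrating the second line over $[0,\frac12]$ and using $g\ge\eta P^2$, we obtain

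$$
2r\le W(0)+W(\tfrac12)-\tfrac38\,\eta P^2(1-e^{-r}). \tag{32}
$$

Let $v=1-\beta$, $\nu_1=\nu(1)$, and $g_1=g(1)$. By (31), $-\dot v\ge\nu_1-(\nu_1+2g_1)v$, with $v(1)=0$. For $z\le\frac12$, this gives

$$
v(z)\ge\frac{\nu_1}{2+\nu_1+2g_1}\ge\frac{\nu_1}{3+2g_1}.
$$

Hence $W(0)$ and $W(\frac12)$ are at most the right-hand side of (12). Substituting in (32) and taking the supremum over controls proves (12).

As $P\to\infty$, (12) forces $1-e^{-\mathcal R}=O(P^{-2}\log P)$. As $P\to0$, Theorem 1 and (8) give $\mathcal R\le\log(1+P/P_n)\to0$. The zero control shows that $\mathcal R>0$. Finally, the payoffs are locally equicontinuous in $P$, so $\mathcal R$ is continuous and attains its maximum. ∎

## Appendix E. Proof of Theorem 3

Let $G=\eta P^2$ lie in a compact subset of $(0,\infty)$. Then $\nu_0=P_n/P\to0$. By (31), $v=1-\beta=O(\nu_0)$ uniformly over controls, and

$$
-\dot v=\nu_0\big(1+O(\nu_0)\big)+\big(G(2-4c)+O(\nu_0)\big)v .
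$$

Solving for $v(0)$ and substituting in (6) gives $\mathcal R=-\log\nu_0-\inf_c\Phi(c)+O(\nu_0)$, where

$$
\Phi(c)=\log\int_0^1\exp\Big(G\int_0^z(2-4c)\Big)dz+2G\int_0^1c^2\,dz .
$$

The functional $\Phi$ is convex. It is stationary when $c(z)=\int_z^1\psi$, where $\psi$ is the probability density proportional to the exponential in $\Phi$. Take

$$
c(z)=\frac12-\frac{\vartheta}{2G}\tan\big(\vartheta(z-\tfrac12)\big),
$$

which decreases from $1$ to $0$. The exponential then equals $\cos^2(\vartheta/2)/\cos^2(\vartheta(z-\frac12))$. Its integral is $\sin\vartheta/\vartheta$, and $\psi=-\dot c$. Hence this control is optimal. Moreover,

$$
2G\int_0^1c^2\,dz=\frac G2+1-\frac{\vartheta^2}{2G}=1-\vartheta\cot\vartheta ,
$$

so that $\inf_c\Phi(c)=\Lambda(G)$.

Let $\ell=-\log(P_n\sqrt\eta)$, which tends to infinity. On compact sets of $G$, we have shown that

$$
\mathcal R=\ell+\tfrac12\log G-\Lambda(G)+o(1).
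$$

Differentiating (13) gives $G\Lambda'(G)=\vartheta/\sin\vartheta-1$, which increases from $0$ to $\infty$. Thus $\frac12\log G-\Lambda(G)$ has its unique maximum at $G^*$.

It remains to exclude very small and very large $G$. For small $G$, we use $\mathcal R\le\log(1+e^\ell\sqrt G)$. For large $G$, if $\ell\ge0$ and $\mathcal R\ge1$, then (12) gives

$$
\mathcal R\le\ell+\log\Big[(1+\sqrt G)\big(3+2(1+\sqrt G)^2\big)\Big]-\tfrac3{16}(1-e^{-1})G .
$$

For large $\ell$, these two bounds confine every maximizer to a fixed compact subset of $(0,\infty)$. This proves (14). ∎
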